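# Round Complexity of High-dimensional Estimation for Simulated Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated likelihood replaces the normalizing constant of a Markov random field by an average over $m$ draws from a reference distribution. Wei, Lei, Han and Zhang developed high-dimensional inference for this method with one fixed reference and sparsity $s=O(1)$. We determine how far that restriction can be relaxed when the model is accessed through simulation. Any bounded number of simulation rounds reaches $s\asymp\log m$ and no further. Beyond this point, in sufficiently high dimension, $\Theta(s/\log m)$ adaptive rounds are necessary and sufficient. If the references must belong to the model family, the answer becomes $\Theta(s\log s/\log m)$ whenever $\log m\le s^{1-\gamma}$ for a fixed $\gamma>0$, and a trust-region Geyer–Thompson iteration attains it. The lower bounds apply to all estimators and also rule out nontrivial false discovery rate control.

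## 1 Introduction

### 1.1 Backgrounds and Related Work

Monte Carlo maximum likelihood (MCMC-MLE) fits a model $p(x\mid\theta)\propto e^{\theta^\top\varphi(x)}$ to $n$ observations with the help of $m$ draws from a reference distribution $h$ [2]. Wei, Lei, Han and Zhang [1] add an Elastic-net penalty and study $\ell_1$-consistency, confidence intervals and false discovery rate (FDR) control. Their inference assumes $\log p=o(\sqrt n)$, $m\gtrsim n\log p$ and $s=\|\theta^*\|_0=O(1)$. It also treats as constants the quantities

$$M_1=\mathrm E_h\{p(Y\mid\theta^*)/h(Y)\}^2,\qquad M_2=\max_x p(x\mid\theta^*)/h(x).$$

Earlier, Miasojedow and Rejchel [3] required $m\gtrsim s^2M_2^2\log p$ for the Ising model and noted that $M_2$ is hard to relate to the model. Both theories therefore begin after a good reference has been found.

In practice the reference is found in rounds. One can simulate at the current estimate and then update it [2, 3]. One can also leave the family, as in umbrella sampling [4] and in staged versions of noise-contrastive estimation [5, 6, 7]. We ask how many rounds the best method needs.

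Known statistical lower bounds concern a fixed reference. They include the sample size of importance sampling [8, 9] and the inefficiency of noise-contrastive estimation with a poorly matched noise [10, 11]. The authors of [10] point out that learned references have little theory. Rounds have been studied for partition ratios of one-parameter Gibbs families, in the oracle model of [12] that we extend. There a single round is already optimal over a broad range of parameters [13].

The closest techniques come from parallel convex optimization [14, 15, 16], ball oracles [17] and parallel boosting [18]. Those lower bounds do not apply directly here. The statistician already holds a sample from the optimum, the optimum is exactly sparse, and its Fisher information is bounded below. We know of no earlier round lower bound for this estimation problem.

### 1.2 Our Contributions

First, we prove that $\Omega(s/\log m)$ rounds are necessary when $p\ge e^s$, even if each reference is an arbitrary reweighting by the sufficient statistic. When $p\gtrsim s^3$ the bound is $\Omega(\sqrt{s/\log m})$. For any fixed number of rounds, the cost is exponential in $s$ already in dimension $p=O(s)$.

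Second, we prove that references inside the family cost a further factor $\log(s/\log m)$.

Third, we give matching procedures. For example, take $p=s^s$, $n=s^{13}$ and $m=n^2$, which meet the conditions of [1] on $n,m,p$. The optimal number of rounds is then of order $s$ inside the family and $s/\log s$ in general.

### 1.3 Outline and Notations

Section 2 defines the model. Section 3 states the lower bounds, and Section 4 gives the procedures. All proofs are in the Appendix.

We write $\mu(f)=\int f\,d\mu$, $[p]=\{1,\dots,p\}$, and $1_T$ for the indicator of $T$. Total variation distance is denoted by TV. The constant $C$ and the constants in $\lesssim$ and $\asymp$ are absolute unless stated otherwise.

## 2 Preliminaries

### 2.1 Exponential Families and the Density of States

Let $\mathcal X$ be finite and let $\varphi:\mathcal X\to[-1,1]^p$. The density of states is $\nu(y)=\#\{x:\varphi(x)=y\}$. For a positive function $g$ on $[-1,1]^p$, put

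$$\nu^g=g\nu/\nu(g).$$

This is the law of $\varphi$ under the reference $h(x)\propto g(\varphi(x))$. The choice $g(y)=e^{\theta^\top y}$ gives its law $P_\theta$ under $p(\cdot\mid\theta)$. References of this form are natural, since averaging any $h$ over the level sets of $\varphi$ increases neither $M_1$ nor $M_2$.

We allow $\nu$ to be any nonzero finitely supported measure. Rescaling and rounding turn it into the density of states of a field on $\{0,1\}^d$, and change every $\nu^g$ by an arbitrarily small relative amount.

An *instance* is a pair $(\nu,\theta^*)$ satisfying the following assumptions.

**Assumption 2.1.** $\|\theta^*\|_0\le s$ and $\|\theta^*\|_\infty\le1$.

**Assumption 2.2.** The covariance matrix $H^*$ of $P_{\theta^*}$ satisfies $H^*\succeq I/4$.

These give the boundedness and compatibility conditions used for consistency in [1].

### 2.2 Simulation Procedures

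An *$R$-round procedure* knows $s,p,n,m$ but not $\nu$. It receives independent data $X_1,\dots,X_n\sim P_{\theta^*}$. In each round it chooses positive functions $g_1,\dots,g_m$ and receives independent draws $Y_i\sim\nu^{g_i}$. Its choices may be random and may depend on everything seen in earlier rounds. Computation is unlimited.

A procedure is *in-family* if every query has the form $g(y)=e^{\theta^\top y}$, with $\theta\in\mathbb R^p$ unrestricted. The estimator of [1], run on independent draws from a reference $\nu^g$, is a one-round procedure.

Let $R_{\rm all}$ be the least $R$ for which some procedure achieves

$$\mathrm P(\|\widehat\theta-\theta^*\|_1\le1)\ge0.9\quad\text{on every instance}.\tag{1}$$

Define $R_{\rm fam}$ likewise for in-family procedures. On the event in (1), the reference $p(\cdot\mid\widehat\theta)$ has $M_1\le M_2\le e^2$, which is the starting point of [1].

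## 3 Lower Bounds for Estimation and FDR Control

We say that a procedure *fails* if there is an instance with $\theta^*=1_S$, $|S|=s$, on which its output satisfies

$$\mathrm P(\|\widehat\theta-\theta^*\|_1\ge s/4)\ge0.99\qquad\text{or}\qquad\operatorname{FDR}\ge\mathrm P(\widehat S\ne\varnothing)-0.01,$$

according to whether it returns an estimate $\widehat\theta$ or a set of discoveries $\widehat S$. In the second case, a rule with FDR at most $q$ makes any discovery with probability at most $q+0.01$.

Throughout this section, $m\ge\max\{n,s,2\}$ and $0<u\le s/(4\log m)$.

### 3.1 Arbitrary References

**Theorem 3.1.** *Let $J,L$ be positive integers with $J^2L\le10^{-4}u$, and let $p\ge2s\lceil300u\rceil^{L+1}$. Then every procedure with $JL$ rounds fails. The instance can be chosen to satisfy $H^*\preceq I$ as well.*

Take $J=1$, $L=R$ and $u=10^4R$. Every $R$-round procedure then fails if $m\le\exp\{s/(40000R)\}$ and $p\ge C_Rs$, where $C_R$ depends only on $R$. In particular, no penalty or debiasing step extends the one-round method of [1] beyond $s\asymp\log m$.

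The construction hides the states that dominate $P_{\theta^*}$ under layers of decoys. Until a layer has been sampled, no reweighting separates it from the lighter layers below it. Each round therefore uncovers only one layer.

### 3.2 References within the Family

**Theorem 3.2.** *Let $R$ be an integer with $1\le R\le\frac u{64}\log\frac u{512}$, and let $p\ge2s\lceil300u\rceil^{R+1}$. Then every in-family procedure with $R$ rounds fails.*

An arbitrary reweighting can discard a known layer, whereas an exponential tilt can lower one layer only by raising another. We arrange the layers in a chain so that each round reduces the remaining logarithmic weight by a fraction of only $O(1/u)$. This produces the extra logarithm.

## 4 Matching Procedures

### 4.1 Trust-Region MCMC-MLE

The following is the constrained iteration of Geyer and Thompson [2], with $\ell_1$ constraints.

**Algorithm 1.** Set $r=\min\{2s,\frac18\log m\}$ and $\theta_0=0$. Let $\bar X$ be the data mean.

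1. For $k=1,\dots,R$, draw $Y_1,\dots,Y_m$ from $P_{\theta_{k-1}}$. Let $\theta_k$ minimize
$$-\theta^\top\bar X+\log\frac1m\sum_{i=1}^me^{(\theta-\theta_{k-1})^\top Y_i}$$
subject to $\|\theta\|_1\le s$ and $\|\theta-\theta_{k-1}\|_1\le r$.
2. Obtain $\widehat\theta$ by keeping the $s$ entries of $\theta_R$ that are largest in absolute value.

**Theorem 4.1.** *Suppose that the draws in each round form a stationary Markov chain with absolute spectral gap at least $1-\kappa$. Put $\beta_1=(1+\kappa)/(1-\kappa)$, so that $\beta_1=1$ for independent draws. For $m\ge2$ and every instance,*

$$\mathrm E\|\widehat\theta-\theta^*\|_1^2\le384s^3\Big\{\Big(1-\frac r{2s}\Big)^R+2\sqrt{2\log(2p)}\,\big(n^{-1/2}+\sqrt{\beta_1}\,m^{-1/4}\big)\Big\}.$$

### 4.2 Reweighting by Logistic Regression

The second procedure uses noise-contrastive estimation [5] to find the states that are under-sampled. It then raises their weight, in the spirit of [4, 6]. Write $\Lambda(t)=1/(1+e^{-t})$.

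**Algorithm 2.** Set $M=m^{1/4}$, $R=1+\lceil32s/\log m\rceil$ and $g_1\equiv1$. Split the data into $R$ batches of size $n'=\lfloor n/R\rfloor$.

1. For $k=1,\dots,R$, draw $Y_1,\dots,Y_m$ from $\nu^{g_k}$. Consider the functions $\ell(y)=\theta^\top y+c-\log(Mg_k(y))$ with $\|\theta\|_1\le s$ and $|c|\le3s$. Let $\widehat\ell_k$, with coefficient vector $\theta_k$, minimize
$$\frac1{n'}\sum_{i\in\text{batch }k}\log(1+e^{-\ell(X_i)})+\frac Mm\sum_{i=1}^m\log(1+e^{\ell(Y_i)}).$$
Set $g_{k+1}=g_k\{1+\sqrt M\Lambda(\widehat\ell_k)\}$.
2. Obtain $\widehat\theta$ from $\theta_R$ as in Algorithm 1.

**Theorem 4.2.** *If $n\ge Cs^{11}\log(2p)$ and $m\ge n^2$, then Algorithm 2 satisfies (1).*

We have not optimized the polynomial requirements on $n$ and $m$. Combining the four theorems gives the round complexity.

**Corollary 4.1.** *Let $n\ge Cs^{11}\log(2p)$ and $m\ge n^2$. If $s\le\frac1{16}\log m$, then one in-family round suffices. If $s\ge C\log m$, then*

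$$\begin{aligned}
&R_{\rm all}\asymp\frac s{\log m}&&\text{for }p\ge e^s,\\
&\frac s{\log m}\log\frac s{\log m}\lesssim R_{\rm fam}\lesssim\frac{s\log s}{\log m}&&\text{for }p\ge s^s,\\
&R_{\rm fam}\ge R_{\rm all}\gtrsim\sqrt{s/\log m}&&\text{for }p\ge Cs^3.
\end{aligned}$$

*In the second line, the two bounds agree up to a factor $O(1/\gamma)$ when $\log m\le s^{1-\gamma}$.*

## 5 Concluding remarks

The sparsity in [1] can be raised to order $\log m$ for estimation in one round. Beyond that, further rounds are unavoidable, and increasing $m$ reduces their number only through $\log m$.

The lower bounds concern general models accessed through their sufficient statistics. They do not constrain methods that exploit an explicit formula for $\varphi$, such as pseudo-likelihood for the Ising model.

Two questions remain open. In polynomial dimension, $R_{\rm all}$ lies between the orders $\sqrt{s/\log m}$ and $s/\log m$. When $\log m=s^{1-o(1)}$, the logarithmic factors in our two bounds on $R_{\rm fam}$ differ.

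# Appendix

## A Concentration Inequalities

We use three published facts.

- A sum of $s$ terms in $[-1,1]$, drawn independently or without replacement, exceeds its mean by $w$ with probability at most $e^{-w^2/(2s)}$ [19].
- Along a chain as in Theorem 4.1, the average of a function bounded by one is sub-Gaussian with variance proxy $\beta_1/m$ [20]. The largest absolute deviation among $K$ such functions therefore has mean at most $\sqrt{2\beta_1\log(2K)/m}$.
- Suppose that each $\psi_y$ is 1-Lipschitz and vanishes at zero. For $n$ i.i.d. points of $[-1,1]^p$, the largest deviation of the average of $\psi_y(v^\top y+c)$ over $\|v\|_1+|c|\le b$ has mean at most $4b\sqrt{2\log(2p+2)/n}$. This follows from symmetrization and contraction [21].

The next lemma is a form of Borell's reverse hypercontractivity (see [22]). We prove the version that we need.

**Lemma A.1.** *Let $a_1,\dots,a_p$ be independent and centered, with $|a_j|\le1/2$ and $\mathrm Ea_j^2\le\rho\le1/8$. Given $a$, let $\sigma_j$ be independent signs with means $a_j$. If $0\le f\le e^D$ and $\mathrm Ef(\sigma)=1$, then*

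$$\mathrm P\big(\mathrm E[f(\sigma)\mid a]\le\epsilon\big)\le\epsilon e^{8\rho D}.$$

*Proof.* Put $q=1-4\rho$. We claim that $\mathrm E[\phi(a)f(\sigma)]\ge\|\phi\|_{1/2}\|f\|_q$ for all nonnegative $\phi,f$.

For $p=1$, normalize $f=1+b\sigma$ with $|b|\le1$. The binomial series gives $\|f\|_q^q\le1-q(1-q)b^2/2$, so $\|f\|_q\le e^{-2\rho b^2}$. Also

$$\mathrm E\frac1{1+ab}=1+\mathrm E\frac{a^2b^2}{1+ab}\le e^{2\rho b^2}.$$

By Cauchy–Schwarz, $\|\phi\|_{1/2}\le e^{2\rho b^2}\mathrm E[\phi(a)(1+ab)]$, which proves this case. Integrating out the independent pairs $(a_j,\sigma_j)$ one at a time proves the claim for all $p$.

Now let $\phi$ be the indicator of the event in the lemma, and let $\pi$ be its probability. Then $\epsilon\pi\ge\pi^2\|f\|_q\ge\pi^2e^{-(1-q)D/q}$. Since $q\ge1/2$, the lemma follows. ∎

## B Proofs of Theorems in Section 3

### B.1 The Common Construction

For Theorem 3.2, set $J=1$ and $L=R$. In both proofs put

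$$R=JL,\qquad\lambda=s/u,\qquad w=\sqrt{2s\lambda},\qquad N=\lceil300u\rceil.$$

The hypotheses give $u>512$ and $m\ge s\ge4u\log m$. Hence

$$m>2\cdot10^4,\quad R\le s,\quad e^{-\lambda}\le m^{-4},\quad32\lambda\le w\le s/16,\quad\log(2sN^{L+1})\le2L\lambda.\tag{2}$$

Let $\Pi$ be the law on $\{-1,0,1\}^p$ of $(\sigma+\sigma')/2$, where all signs are independent and uniform. We may assume that $p=2sN^{L+1}$. Indeed, further coordinates can be appended as an independent factor of the same form, which the procedure can simulate itself.

**The hidden sets.** Draw $T_1,\dots,T_R$ in order. The parent $T_l^-$ is $[p]$ if $L$ divides $l-1$, and is $T_{l-1}$ otherwise. The set $T_l$ keeps each element of its parent independently with probability $1/N$.

Each $|T_{iL}|$ is binomial with mean $2sN$. Let $\Omega$ be the event that all $J$ of these sizes lie in $[sN,3sN]$. Chebyshev's inequality gives $\mathrm P(\Omega^c)\le2/N$. Put $U=\bigcup_iT_{iL}$ on $\Omega$, and $U=[p]$ otherwise.

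**The parameter.** Let $S$ be a uniform $s$-subset of $U$, and set

$$\theta^*=1_S,\qquad\bar\theta=\frac s{|U|}1_U,\qquad\mathcal A=\{y:\theta^{*\top}y\le\bar\theta^\top y+w\}.$$

Thus $\theta^*$ is a random sparsification of $\bar\theta$, as in Maurey's empirical method. We have $\|\bar\theta\|_2^2\le s/N\le w$. By Hoeffding's inequality,

$$\mathrm P(y\notin\mathcal A\mid T_1,\dots,T_R)\le e^{-\lambda}\quad\text{for every fixed }y.\tag{3}$$

**The core.** Define

$$\mu_*=e^{-\theta^{*\top}y}\,1\{\theta^{*\top}y\ge-w\}\,\Pi.$$

Note that $\mu_*\le e^w\Pi$. The first lemma shows that suitable decoys, restricted to $\mathcal A$, are negligible at $\theta^*$.

**Lemma B.1.** *Let $\mu=\sum_ie^{b_i}Q_i$, where the $Q_i$ are product probability measures on $\{-1,0,1\}^p$. Suppose that*

$$\chi:=\sum_i\exp\{b_i+Q_i(\bar\theta^\top y)+2w\}\le e^{-\lambda}.$$

*Put $\bar\nu=1_{\mathcal A}\mu+\mu_*$ and $\tau=e^{\theta^{*\top}y}\bar\nu$. Then $|\tau(1)-1|\le e^{-\lambda}$ and $\operatorname{TV}(\tau/\tau(1),\Pi)\le2e^{-\lambda}$. Moreover, for all $v$ and $c$,*

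$$\tau\big((v^\top y-c)^2\big)\ge0.49(\|v\|_2^2+c^2),\qquad\tau\big((v^\top y)^2\big)\le(\tfrac12+p\chi)\|v\|_2^2.$$

*Proof.* Write $\tau=1_F\Pi+\tau'$, where $F=\{\theta^{*\top}y\ge-w\}$. Hoeffding's inequality gives $\Pi(F^c)\le e^{-\lambda}$. The definition of $\mathcal A$ and Hoeffding's lemma give

$$\tau'(1)\le\sum_ie^{b_i+w}Q_i(e^{\bar\theta^\top y})\le\chi.$$

This proves everything except the lower bound on second moments. Under $\Pi$, the variable $W=v^\top y-c$ is a constant plus a Rademacher sum, so $\Pi(W^4)\le3\Pi(W^2)^2$. By Cauchy–Schwarz,

$$\Pi(W^21_F)\ge(1-\sqrt{3e^{-\lambda}})(\|v\|_2^2/2+c^2).\qquad∎$$

The second lemma reduces both theorems to a statement about one query. In the *planted experiment*, the data are i.i.d. from $\Pi$, independent of all the sets, and queries are answered from a random measure $\nu$. The *ideal experiment* is the same, except that round $k$ is answered from a nonzero measure $\nu^{(k)}$.

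**Lemma B.2.** *Suppose that the data and $\nu^{(1)},\dots,\nu^{(R)}$ are jointly independent of $S$ given $T_1,\dots,T_R$. Suppose also that*

$$1_{\mathcal A}\nu^{(k)}\le\nu\le\nu^{(k)}+\tilde\nu^{(k)},$$

*and that every round-$k$ query $g$ of the ideal experiment satisfies*

$$\mathrm E\frac{\tilde\nu^{(k)}(g)}{\nu^{(k)}(g)+\tilde\nu^{(k)}(g)}\le6Re^{-\lambda}.\tag{4}$$

*Then, in the planted experiment, both $\mathrm P(\|\widehat\theta-\theta^*\|_1<s/4)$ and $\mathrm E\{|\widehat S\cap S|/(|\widehat S|\vee1)\}$ are at most $0.001$.*

*Proof.* The two reply distributions both dominate

$$g1_{\mathcal A}\nu^{(k)}\big/\{\nu^{(k)}(g)+\tilde\nu^{(k)}(g)\}.$$

Their TV distance is therefore at most $(\nu^{(k)})^g(\mathcal A^c)$ plus the fraction in (4). In the ideal experiment, $(g,\nu^{(k)})$ is independent of $S$ given the sets $T_l$. So the first term has mean at most $e^{-\lambda}$ by (3). Coupling the replies one at a time shows that the experiments differ with probability at most $7mR^2e^{-\lambda}\le7/m$.

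In the ideal experiment the output is also conditionally independent of $S$. Hence $\mathrm E\{|\widehat S\cap S|/(|\widehat S|\vee1)\}\le1/N$. For an estimator, take $\widehat S=\{j:\widehat\theta_j>1/2\}$. An error below $s/4$ forces $|\widehat S\triangle S|<s/2$, and so $|\widehat S\cap S|/|\widehat S|\ge1/4$. This has probability at most $4/N$. Finally, $7/m+4/N<0.001$. ∎

Each proof below constructs a random pair $(\nu,\theta^*)$ and checks three things:

- (a) It has the required properties with probability at least $0.999$.
- (b) Its joint law with the true data is within $0.001$ in TV of the planted one.
- (c) The hypotheses of Lemma B.2 hold.

Averaging then gives a fixed instance on which the relevant quantity in Lemma B.2 is below $0.01$. This is failure, because

$$\operatorname{FDR}=\mathrm P(\widehat S\ne\varnothing)-\mathrm E\{|\widehat S\cap S|/(|\widehat S|\vee1)\}.$$

### B.2 Proof of Theorem 3.1

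We use layers of decreasing weight, an idea that goes back to [14]. Put

$$a_l=\tfrac12(N^{-1}1_{T_l^-}-1_{T_l}),\qquad b_l=w+4\lambda(R+1-l).$$

Let $Q_l$ be defined like $\Pi$, but with $\mathrm E\sigma=a_l$. Given the earlier sets, the coordinates of $a_l$ are independent and centered, with variance at most $1/(4N)$. In particular, the conditional mean of $Q_l$ is $\Pi$.

On $\Omega$ we have $\bar\theta^\top1_{T_l}\ge s/(3J)$. Since $N\ge39J$,

$$Q_l(\bar\theta^\top y)\le\tfrac14\{s/N-s/(3J)\}\le-s/(13J).$$

By (2) and $J^2L\le10^{-4}u$,

$$b_1+3w+\log p\le4w+6\lambda JL\le s/(13J).$$

Lemma B.1 therefore applies on $\Omega$ to $\mu=\sum_{l\le R}e^{b_l}Q_l$, with $\chi\le Re^{-w}/p\le e^{-\lambda}/p$.

We next keep only about $e^{O(s)}$ states, which prevents a query from exploiting an extremely rare event. Given all the sets, take independent Poisson processes $\nu_1,\dots,\nu_R,\nu_{R+1}$ with intensities

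$$e^{4s+b_1}Q_1,\ \dots,\ e^{4s+b_R}Q_R,\ e^{4s}\mu_*.$$

The density of states is

$$\nu^\circ=1_{\mathcal A}\sum_{l\le R}\nu_l+\nu_{R+1}.$$

It is a Poisson process with intensity $e^{4s}\bar\nu$. If it is zero, define the data arbitrarily.

*(a) The Fisher information.* Fix the sets, with $\Omega$ holding, and put $\widehat\tau=e^{-4s}e^{\theta^{*\top}y}\nu^\circ$. For $|f|\le1$, the variable $\widehat\tau(f)$ has mean $\tau(f)$ and variance at most $2e^{-3s}$. Hence the second-moment matrices of $(1,y)$ under $\widehat\tau$ and $\tau$ are within $0.1$ in Frobenius norm, except with probability at most $200(p+1)^2e^{-3s}\le e^{-s}$. Lemma B.1 then gives

$$\frac{0.39}{1.11}I\preceq H^*\preceq\frac{0.61}{0.89}I.$$

*(b) Planting the data.* Keep the sets fixed. Write $Z(\eta)=\eta(e^{\theta^{*\top}y})$ and $z=e^{4s}\tau(1)$. The true probability that $\nu^\circ=\eta$ and that the data are $y_1,\dots,y_n$ is

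$$\mathrm P(\nu^\circ=\eta)\prod_i\frac{\eta(y_i)e^{\theta^{*\top}y_i}}{Z(\eta)}.$$

Compare this with drawing $X_i$ independently from $\tau/\tau(1)$ and using $\nu=\nu^\circ+\sum_i\delta_{X_i}$. By the Poisson mass function (the Mecke formula), its probability is the same expression with two changes. The normalizer $Z(\eta)$ becomes $z$, and repeated factors $\eta(y)$ become falling factorials.

The true probability is thus at least $(z/Z(\eta))^n$ times the second one. The TV distance is at most

$$n\,\mathrm E\{Z(\nu)/z-1\}_+\le2n(\sqrt2e^{-3s/2}+ne^{-3s})\le e^{-s}.$$

Drawing the $X_i$ from $\Pi$ instead costs a further $2ne^{-\lambda}$ and gives the planted experiment. Adding $\mathrm P(\Omega^c)$ proves (a) and (b).

*(c) One layer per round.* Take

$$\nu^{(k)}=\sum_i\delta_{X_i}+\sum_{l\le k}\nu_l,\qquad\tilde\nu^{(k)}=\sum_{k<l\le R+1}\nu_l.$$

Only (4) needs checking. Condition on $T_1,\dots,T_{k-1}$ and on the ideal history up to the choice of $g$. Given these sets, that history is independent of the later sets and processes.

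Give each point $y$ of $\nu^{(k)}+\tilde\nu^{(k)}$ an independent exponential clock of rate $g(y)$. The fraction in (4) is the probability that the first clock to ring belongs to $\tilde\nu^{(k)}$. By continuity, choose $t$ so that $G=1-e^{-tg}$ satisfies

$$e^{4s+b_k}\Pi(G)=e^{3\lambda}.$$

Since $\mu_*\le e^{b_{R+1}}\Pi$, the expected number of clocks of $\tilde\nu^{(k)}$ that ring by time $t$ is at most

$$e^{3\lambda}\sum_{i\ge1}e^{-4\lambda i}\le2e^{-\lambda}.$$

Given $T_k$, the number of clocks of $\nu_k$ that ring by time $t$ is Poisson with mean $e^{3\lambda}Q_k(G)/\Pi(G)$. Apply Lemma A.1 to

$$f(\sigma)=\mathrm E_{\sigma'}G\big((\sigma+\sigma')/2\big)\big/\Pi(G),$$

with $D=5s$, $\rho=1/(4N)$ and $\epsilon=e^{-2\lambda}$. It shows that this mean exceeds $e^\lambda$, except with probability at most $e^{-2\lambda+10s/N}\le e^{-\lambda}$. So no clock of $\nu_k$ rings by time $t$ with probability at most $2e^{-\lambda}$.

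The left side of (4) is therefore at most $4e^{-\lambda}$. ∎

### B.3 Proof of Theorem 3.2

Here $[p]=T_0\supset T_1\supset\dots\supset T_R$. For $a\in[-1,1]^p$, let $\Pi_a$ be the product law with

$$\mathrm P(y_j=\pm1)=(1\pm a_j+a_j^2)/4,\qquad\mathrm P(y_j=0)=(1-a_j^2)/2.$$

Its mean is $a/2$, and $\Pi_0=\Pi$. With $t_j=\tanh(\theta_j/2)$, direct calculation gives

$$\frac{\Pi_a(e^{\theta^\top y})}{\Pi(e^{\theta^\top y})}=\prod_j(1+a_jt_j+a_j^2t_j^2).\tag{5}$$

For $|z|\le1$ we have $e^z\le1+z+(e-2)z^2$, and hence $1+z+z^2\ge e^z(1+z^2/10)$. Therefore

$$z+z^2/11\le\log(1+z+z^2)\le z+z^2.\tag{6}$$

Set $\epsilon=32/u$ and define

$$\gamma_l=(1+\epsilon)^{1-l},\qquad\eta_1=1,\qquad\eta_{l+1}=\gamma_l-\epsilon,\qquad b_l=s\eta_l/4.$$

Then $b_{l+1}=s\gamma_l/4-8\lambda$. The bound on $R$ gives $\gamma_R\ge\sqrt{512/u}$, that is, $s\gamma_R/4\ge4w$. Thus $b_1>\dots>b_{R+1}\ge3w$.

Layer $l\le R$ consists of one *link* and two *walls*:

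$$e^{b_l}\Pi_{a_l}\ \text{ with }\ a_l=(1-\eta_l)1_{T_{l-1}}-1_{T_l},\qquad\text{and}\qquad e^{-2s}\Pi_{\pm1_{T_{l-1}}}.$$

As in [16], the walls absorb queries that are too large. Let $\mu$ be the sum of all layers, and take $\nu=1_{\mathcal A}\mu+\mu_*$.

*(a), (b).* On $\Omega$ we have $U=T_R$. The mean of $\bar\theta^\top y$ is $-2b_l$ under $\Pi_{a_l}$ and at most $s/2$ under a wall. Hence $\chi\le3Re^{-w}\le e^{-\lambda}$. Lemma B.1 gives Assumption 2.2 and shows that replacing the law of the data by $\Pi$ costs at most $2ne^{-\lambda}$. Adding $\mathrm P(\Omega^c)$ proves both claims.

*(c).* Let $\nu^{(k)}$ be the sum of the first $k$ layers. Let $\tilde\nu^{(k)}$ be the sum of the remaining layers and $\mu_*$. Condition on $T_0,\dots,T_{k-1}$ and on the ideal history, which fixes a round-$k$ query $\theta$. Put

$$x_l=\sum_{j\in T_l}t_j,\qquad\Gamma_l=|x_l|+\sum_{j\in T_l}t_j^2,\qquad D=3\Gamma_{k-1}/N+2\lambda.$$

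For $l\ge k$, the set $T_l$ keeps the elements of $T_{k-1}$ independently, with a common probability at most $1/N$. Apply $e^z\le1+z+z^2$ to $z=(\pm t_j+t_j^2)/2$. This gives

$$\mathrm E\exp\Big\{\tfrac12\sum_{j\in T_l}(\pm t_j+t_j^2)\Big\}\le\exp\{3\Gamma_{k-1}/(2N)\}.$$

Except with probability at most $2Re^{-\lambda}$, we thus have $\Gamma_l\le D$ for all $l\ge k$. Assume this from now on.

Define the *height* of a measure $\zeta$ as $\log\{\zeta(e^{\theta^\top y})/\Pi(e^{\theta^\top y})\}$. By (5), (6) and $\mu_*\le e^w\Pi$, each of the at most $3R$ components of $\tilde\nu^{(k)}$ has height at most

$$b_{k+1}+2D.\tag{7}$$

We bound the height $V$ of $\nu^{(k)}$ from below in two ways. Put $z_l=s/4-x_l$. By (6), link $l$ has height at least

$$f_l=z_l-(1-\eta_l)z_{l-1}.$$

We have $f_1=\gamma_1z_1$, and the relation $\gamma_l=(1+\epsilon)\gamma_{l+1}$ gives

$$(1-\gamma_{l+1})\gamma_lz_l+\gamma_{l+1}f_{l+1}=\gamma_{l+1}z_{l+1}.$$

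So $\gamma_kz_k$ is a convex combination of $f_1,\dots,f_k$. It follows that

$$V\ge s\gamma_k/4-D=b_{k+1}+8\lambda-D.$$

The walls of layer $k$ give the second bound,

$$V\ge\Gamma_{k-1}/11-2s.$$

Average the two bounds with weights $1-99/N$ and $99/N$. The first bound is at most $s$, and $9\Gamma_{k-1}/N=3D-6\lambda$. Hence

$$V\ge b_{k+1}+8\lambda-D+(3D-6\lambda)-297s/N\ge b_{k+1}+2D+\lambda.$$

Comparing with (7), the fraction in (4) is at most $3Re^{-\lambda}$. Including the exceptional event, its mean is at most $5Re^{-\lambda}$. ∎

## C Proofs of Theorems and Corollary in Section 4

Normalize $\nu$ to be a probability measure, and write $P^*=P_{\theta^*}$. In both algorithms, $\widehat\theta$ is a nearest $s$-sparse vector to $\theta_R$. Therefore

$$\|\widehat\theta-\theta^*\|_1^2\le2s\|\widehat\theta-\theta^*\|_2^2\le8s\|\theta_R-\theta^*\|_2^2.\tag{8}$$

Both proofs end with a self-concordance argument as in [23], using $\int_0^1(1-t)e^{-bt}dt\ge(b-1)/b^2$.

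**Proof of Theorem 4.1.** The function $F(\theta)=\operatorname{KL}(P^*\|P_\theta)$ is convex, with $F(\theta^*)=0$ and $F(0)\le2s$. Let $\widehat P$ be the empirical law of round $k$, and let $P=P_{\theta_{k-1}}$. Expand the exponential and apply the maximal inequality of Appendix A to the at most $p^j$ monomials of each degree $j$. This gives

$$\mathrm E\sup_{\|\Delta\|_1\le r}|(\widehat P-P)(e^{\Delta^\top y})|\le\sum_{j\ge1}\frac{r^j}{j!}\sqrt{\frac{2\beta_1j\log(2p)}m}\le re^r\sqrt{\frac{2\beta_1\log(2p)}m}.$$

Both integrals are at least $e^{-r}$, so taking logarithms costs a factor $e^r$. Let $\xi_k$ be the largest difference, over the trust region, between the increments from $\theta_{k-1}$ of the objective and of $F$. Since $e^{2r}\le m^{1/4}$,

$$\mathrm E\xi_k\le r\sqrt{2\log(2p)}\,(n^{-1/2}+\sqrt{\beta_1}m^{-1/4}).$$

With $\alpha=r/(2s)$, the point $(1-\alpha)\theta_{k-1}+\alpha\theta^*$ is feasible. Hence $F(\theta_k)\le(1-\alpha)F(\theta_{k-1})+2\xi_k$, and

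$$\mathrm EF(\theta_R)\le2s(1-\alpha)^R+4s\sqrt{2\log(2p)}\,(n^{-1/2}+\sqrt{\beta_1}m^{-1/4}).$$

Now put $\Delta=\theta_R-\theta^*$. Since $P_{\theta^*+t\Delta}\ge e^{-4st}P^*$, Taylor's formula gives

$$F(\theta_R)\ge\Delta^\top H^*\Delta\int_0^1(1-t)e^{-4st}dt\ge\frac{\|\Delta\|_2^2}{24s}.$$

Combining this with (8) proves the theorem. ∎

**Proof of Theorem 4.2.** For large $C$ we have $\sqrt M\ge144$ and $R\le s+1$. Write $Q_k=\nu^{g_k}$, $\rho_k=dP^*/dQ_k$ and $\ell_k^*=\log(\rho_k/M)$. The function $\ell_k^*$ minimizes the population loss of round $k$. Its coefficient vector is $\theta^*$, and its intercept is $\log\nu(g_k)-\log\nu(e^{\theta^{*\top}y})$. It is therefore feasible whenever $\nu(g_k)\le3^{k-1}$.

Let $\mathcal E_k$ be the excess population loss of $\widehat\ell_k$. If $\ell_k^*$ is feasible, the contraction bound of Appendix A with $b=8s$ gives

$$\mathrm E(\mathcal E_k\mid\text{past})\lesssim s\sqrt{R\log(2p)/n}.$$

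By Markov's inequality, with probability at least $0.9$ the sum of $\mathcal E_k$ over such rounds is at most a number

$$\varepsilon\lesssim s^{5/2}\sqrt{\log(2p)/n}\le C^{-1/2}s^{-3}.$$

We work on this event.

The excess loss is an integral of Bernoulli divergences. Pinsker's inequality gives

$$\mathcal E_k\ge2\int\{\Lambda(\widehat\ell_k)-\Lambda(\ell_k^*)\}^2\,d(P^*+MQ_k).\tag{9}$$

Also $Q_k(\Lambda(\ell_k^*))\le1/M$. So whenever $\ell_k^*$ is feasible,

$$\nu(g_{k+1})/\nu(g_k)\le1+\sqrt M\{1/M+\sqrt{\varepsilon/(2M)}\}\le3.$$

By induction, $\ell_k^*$ is feasible in every round.

Let $B$ be the set where $|\Lambda(\widehat\ell_k)-\Lambda(\ell_k^*)|>1/4$ for some $k$. By (9), $P^*(B)\le8\varepsilon$. Outside $B$, the inequality $\rho_k>M$ implies $\Lambda(\widehat\ell_k)\ge1/4$. Therefore

$$\rho_{k+1}\le\max\{3M,\ 12\rho_k/\sqrt M\}\quad\text{on }B^c.$$

Since $\rho_1\le e^{2s}$ and $\sqrt M/12\ge m^{1/16}$, the choice of $R$ gives $\rho_R\le3M$ on $B^c$.

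Finally, $\Delta=\widehat\ell_R-\ell_R^*$ is affine in $y$ and bounded by $8s$. We have

$$\Lambda'(\ell_R^*+t\Delta)\ge e^{-8st}\Lambda'(\ell_R^*),\qquad\Lambda'(\ell_R^*)\,d(P^*+MQ_R)=\frac{dP^*}{1+\rho_R/M}.$$

Taylor's formula and Assumption 2.2 yield

$$\varepsilon\ge\frac1{40s}\int_{B^c}\Delta^2dP^*\ge\frac1{40s}\Big(\tfrac14\|\theta_R-\theta^*\|_2^2-512s^2\varepsilon\Big).$$

By (8), $\|\widehat\theta-\theta^*\|_1^2\lesssim s^3\varepsilon$. The error is thus at most one when $C$ is large. ∎

**Proof of Corollary 4.1.** If $s\le\frac1{16}\log m$, then $r=2s$, and Theorem 4.1 gives (1) with $R=1$. In general, Theorem 4.1 and Markov's inequality give (1) with $R=\lceil(2s/r)\log(10^4s^3)\rceil$. Theorem 4.2 gives the upper bound on $R_{\rm all}$.

For the lower bounds, take $u=s/(4\log m)$. The three lines follow, in order, from:

- Theorem 3.1 with $J=1$ and $L=\lfloor10^{-4}u\rfloor$;
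- Theorem 3.2 with $R=\lfloor\frac u{64}\log\frac u{512}\rfloor$;
- Theorem 3.1 with $L=1$ and $J=\lfloor\sqrt u/100\rfloor$.

By (2), the first two choices require dimension at most $e^s$ and $s^s$ respectively. The third requires dimension $2s\lceil300u\rceil^2\le Cs^3$. ∎
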